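# Domain Adaptation without Learning the Coupled Subspace: Tight Unlabeled Sample Bounds for Word Pairs

Claude

*Autonomous unpublished manuscript*

## Abstract

A coupled subspace lets a predictor trained on a *source* domain put weight on features that occur only in a *target* domain. How much unlabeled target text is needed when the subspace is not given? We answer this for documents of two exchangeable words. We assume that the predictor is bounded and lies in the span of the top $k\ge2$ canonical directions, that a gap separates these from the rest, and that they are stably coupled to $q$ shared words whose weights are known. Fix $k$, the number (at least two) of novel words, small constants for accuracy and stability, and a gap parameter of at most $1/(48k^3)$. Then the worst-case number of unlabeled documents needed is $\Theta(q/\log q)$. It falls to $\Theta(q^{1-1/(2k-1)})$ if word frequencies are known, and to $\Theta(q^{1-1/k})$ if the signed canonical correlations are known too. The lower bounds use two novel words, on instances where the true subspace would give regret $O(k/n)$ from $n$ source labels. The upper bounds hold at sample sizes too small to learn the subspace.

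## 1 Introduction

A sentiment model trained on book reviews has no weight for a word that appears only in reviews of appliances. Blitzer, Foster and Kakade [3] show how to supply one. Suppose the target predictor lies in a known $k$-dimensional subspace, and the shared words vary in all of its directions. Then source labels determine the weights of the novel words, and well-conditioned problems have regret $O(k/n)$ whatever the size of the vocabulary.

Their experiments find this subspace by canonical correlation analysis (CCA) on unlabeled text [1, 7], but their bounds do not charge for that step. One might hope that the charge is small when there are few novel words, all of them frequent and well coupled to the shared ones.

In this paper we show that it is not, and we determine its order in a model of word pairs (Figure 1). The cost depends on the number $q$ of *shared* words, although their weights are already known. When frequencies are known, the dimension of the subspace appears in the exponent of $q$. The reason is that information may reach a novel word only along a chain of co-occurrences through rare words. A $k$-dimensional subspace can force this chain to have $k$ links, or $2k-1$ if the correlations are unknown, and longer chains are never needed.

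| | Side information | Unlabeled documents |
|---|---|---|
| A | word frequencies and signed canonical correlations | $\Theta(q^{1-1/k})$ |
| B | word frequencies | $\Theta(q^{1-1/(2k-1)})$ |
| C | none | $\Theta(q/\log q)$ |

Figure 1: The cost of transfer under Assumptions 1–3 (Theorems 6 and 7). All parameters except $q$ are fixed, in the range given in Theorem 7.

The closest lower bound in domain adaptation is that of Ben-David and Urner [2]. It is of order the square root of the domain size, counts source and target samples together, and involves no subspace. Ours reach $q/\log q$ with unlimited source data. Analyses of spectral representations such as [5] show that a population embedding transfers, and recent work on transfer between feature sets [11] learns the link between them by nonparametric regression.

For word pairs, Huang et al. [6] show that learning a low-rank co-occurrence matrix takes a sample linear in the vocabulary, as does even testing rank one against rank two. We show that transfer to a few novel words is strictly easier. Our estimator uses path counts in the manner of Kong and Valiant [9, 10]. Their exponents for unknown covariance [10] tend to one as the error tends to zero, because they come from polynomial approximation. Ours do not depend on the error, because we use polynomials that vanish exactly on the coupled subspace.

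## 2 Setting

The vocabulary $V$ is the disjoint union of a set $S$ of at most $q$ shared words and a set $F$ of at most $p$ novel words. A document is a pair of words $(J,J')$, its two views, and the input $X\in\mathbb R^V$ is its vector of word counts. Source documents use only $S$. Target documents have a symmetric law $P$ with marginal $\pi>0$. For functions on $V$ we write $\langle f,g\rangle=\sum_j\pi_jf(j)g(j)$, with norm $\|\cdot\|$.

**Assumption 1.** *(Identical Tasks) There is a $\beta:V\to[-1,1]$ with $\mathbb E[Y|X]=\beta(J)+\beta(J')$ in both domains.*

### 2.1 Canonical Correlation and Dimensionality Reduction

On the target, let $Tf(j)=\mathbb E[f(J')|J=j]$ and $T_0f=Tf-\langle1,f\rangle$. The operator $T_0$ is self-adjoint, with eigenvalues $1\ge|\rho_1|\ge|\rho_2|\ge\cdots$. Its eigenfunctions with $\rho_i\ne0$ are the canonical directions of the two views, and the $|\rho_i|$ are the canonical correlations. Fix $\theta\in(0,1/2]$ and $\lambda\in(0,1]$.

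**Assumption 2.** *(Dimensionality Reduction) For some $1\le k'\le k$ we have $|\rho_{k'}|\ge2\theta$ and $|\rho_{k'+1}|\le\theta$, and $\beta$ lies in the span $H$ of the first $k'$ eigenfunctions.*

Let $\Pi$ be the orthogonal projection onto $H$. Its transpose is a target projection $\Pi_t$ in the sense of [3]. The perfect transfer condition of [3, Theorem 4] asks that no nonzero member of $H$ vanish on $S$. We use a quantitative form.

**Assumption 3.** *(Stable Coupling) Every $f\in H$ satisfies $\|f1_S\|^2\ge\lambda\|f\|^2$.*

If $\delta$ is supported on $F$, then $\|\Pi\delta\|^2=\langle 1_F\Pi\delta,\delta\rangle\le\sqrt{1-\lambda}\,\|\Pi\delta\|\|\delta\|$. Hence

$$\|(I-\Pi)\delta\|^2\ge\lambda\|\delta\|^2.\tag{1}$$

### 2.2 The Learner

The learner knows $S,F,k,\theta,\lambda$. It also knows $b=\beta1_S$, which is what unlimited source labels would reveal. It receives $m$ independent unlabeled target documents. In regime A it is also told $\pi$ and $\rho_1,\dots,\rho_{k'}$, in regime B only $\pi$, and in regime C nothing more.

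Let $m_A,m_B,m_C$ be the least $m$ for which some learner achieves $\|\hat\beta-\beta\|^2\le\epsilon$ with probability at least $2/3$ on every instance satisfying Assumptions 1–3.

With $f=\hat\beta-\beta$, the square-loss regret on the target is $2\|f\|^2+2\langle f,Tf\rangle$. This is at most $4\|f\|^2$. It is at least $\|f\|^2$ when $|\rho_1|\le1/2$, as in all our hard instances.

## 3 Generalization without the Coupled Representation

Our algorithm extends $b$ to the novel words so that the extension has little mass outside $H$. It measures that mass through the moments $M_i(f)=\langle f,T_0^if\rangle$ for $0\le i\le r$. Here $r=k$ in regime A, and $r=2k-1$ in regimes B and C.

To allow for finite source data, we start from any $\hat b:S\to[-1,1]$ chosen independently of the unlabeled sample. Let $\mathcal F$ be the set of its extensions $f:V\to[-1,1]$. Suppose we have estimates $\hat M_i(f)$, continuous in $f$. For a polynomial $R=\sum_iR_ix^i$, put $\hat M(R,f)=\sum_iR_i\hat M_i(f)$.

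In regime A the only candidate polynomial is

$$R(x)=\prod_{i\le k'}\big(|\rho_i|-\operatorname{sgn}(\rho_i)x\big).$$

In regimes B and C the candidates are

$$R_z(x)=\big(|z_1|-\operatorname{sgn}(z_1)x\big)\prod_{i=2}^k(x-z_i)^2,\qquad 2\theta\le|z_i|\le|z_1|\le1 .$$

Given a tolerance $\eta$, call a candidate $R$ and an $f\in\mathcal F$ a *feasible pair* if $\hat M(R,f)\le2^{r+1}\eta$. **The algorithm returns the $f$ of a feasible pair. In regimes B and C it chooses a pair with the largest $|z_1|$.**

This is a higher-order relative of harmonic extension [15], and polynomials of the form $R_z$ are familiar from Gauss–Radau quadrature [4]. We first show that accurate moments suffice.

**Lemma 4.** *(Soundness) Suppose that Assumptions 1–3 hold, that $\|\hat b-b\|^2\le\eta$, and that $|\hat M_i(f)-M_i(f)|\le\eta$ for all $i\le r$ and $f\in\mathcal F$. Then the output exists and satisfies*

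$$\|\hat\beta-\beta\|^2\le9(2/\theta)^r\eta/\lambda .$$

*Proof.* The absolute values of the coefficients of any candidate sum to at most $2^r$. So $\hat M(R,f)$ is within $2^r\eta$ of $\langle f,R(T_0)f\rangle$.

Some candidate $R^*$ vanishes at $\rho_1,\dots,\rho_{k'}$. In regimes B and C, take $z=(\rho_1,\dots,\rho_{k'},\rho_1,\dots,\rho_1)$. Let $f^*=\hat b+\beta1_F$. Since $R^*(T_0)\beta=0$,

$$\langle f^*,R^*(T_0)f^*\rangle=\langle\hat b-b,R^*(T_0)(\hat b-b)\rangle\le2^r\eta .$$

Thus $(R^*,f^*)$ is feasible. In regimes B and C the largest feasible $|z_1|$ is attained, by compactness, and is at least $|\rho_1|$.

In every regime, the selected $R$ is therefore nonnegative at all eigenvalues of $T_0$. It is also at least $\theta^r$ on $[-\theta,\theta]$. Hence

$$\theta^r\|(I-\Pi)\hat\beta\|^2\le\langle\hat\beta,R(T_0)\hat\beta\rangle\le3\cdot2^r\eta .$$

Also $\|(I-\Pi)f^*\|^2\le\eta$. Applying (1) to $\delta=\hat\beta-f^*$ gives $\lambda\|\delta\|^2\le6(2/\theta)^r\eta+2\eta$. Finally, $\|\hat\beta-\beta\|^2\le\|\delta\|^2+\eta$. □

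We estimate the moments by linking documents that share a word. Let $\hat P_1,\dots,\hat P_r$ be the empirical pair distributions of independent batches of $m_0$ documents, viewed as matrices. Let $W^{(1)},\dots,W^{(r-1)}$ be independent copies of a random diagonal matrix $W$ with independent entries, all independent of the batches. The entry $W_j$ stands in for $1/\pi_j$. Define

$$\hat Q_i(f,g)=f^\top\hat P_iW^{(i-1)}\hat P_{i-1}\cdots W^{(1)}\hat P_1\,g .$$

Let $\hat\mu(f)$ be the average of $f(J)$ over the first batch. Set $\hat M_0(f)=\hat\mu(f^2)$, and $\hat M_i(f)=\hat Q_i(f,f)-\hat\mu(f)^2$ for $i\ge1$.

**Lemma 5.** *(Path Counts) Put $U_j=\pi_jW_j$ and $x_j=m_0\pi_j$. Suppose that $K\ge1$, that $\sum_j\pi_j(1-\mathbb EU_j)\le\Delta$, and that for all $j$,*

$$0\le\mathbb EU_j\le1,\qquad(1+1/x_j)\,\mathbb EU_j^2\le K,\qquad(1+x_j)\operatorname{Var}U_j\le K .$$

*Then*

$$\mathbb E\max_{i\le r}\sup_{f\in\mathcal F}|\hat M_i(f)-M_i(f)|\le r^2\Delta+5r^2(p+1)\sqrt{K^{r-1}/m_0}.$$

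Choosing $W$ gives our upper bounds. They place no restriction on the word frequencies or on the rank of $T_0$.

**Theorem 6.** *(Generalization) For all $k,\theta,\lambda$ and $\epsilon>0$ there is a $C$ such that, for $p\ge1$ and $q\ge2$,*

$$m_A\le C\big(p^2+p^{2/k}q^{1-1/k}\big),\qquad m_B\le C\big(p^2+p^{2/(2k-1)}q^{1-1/(2k-1)}\big).$$

*If $p\le q^{1/3}$, then $m_C\le Cq/\log q$. These bounds remain valid if $b$ is replaced by a $\hat b$ as above with $\|\hat b-b\|^2\le\epsilon\lambda(\theta/2)^r/9$.*

The proofs of Lemma 5 and Theorem 6 are in Appendix A.

## 4 Lower Bounds

We now show that the dependence on $q$ cannot be improved in any of the three regimes.

**Theorem 7.** *(Cost of Transfer) Let $k\ge2$, $p\ge2$, $\lambda\le1/3$ and $\epsilon\le1/50$.*

*(i) If $\theta\le1/(48k^3)$ and $q\ge4k$, then $m_A>\frac18q^{1-1/k}$ and $m_B>\frac18q^{1-1/(2k-1)}$.*

*(ii) If $\theta\le1/10$ and $q\ge q_0$, then $m_C\ge c_0q/\log q$. Here $c_0,q_0>0$ are absolute constants.*

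Each proof builds two priors on instances, with the same $b$ and the same side information. Under each prior, $\beta$ and the restriction of $\pi$ to $F$ are deterministic. The restrictions agree, and the two values of $\beta$ are at squared distance at least $1/12>4\epsilon$. A successful learner therefore identifies the prior with probability at least $2/3$, which requires the laws of the data to be at total variation distance at least $1/3$.

Words will come in twins $(u,\sigma)$, where $u$ is a *site* and $\sigma=\pm1$. A site of mass $\mu_u$ gives each of its words frequency $\mu_u/2$.

### 4.1 A Chain of Vocabularies

Arrange the sites in levels $0,\dots,k$, and write $\ell(u)$ for the level of $u$. Fix $a\in\{1,k\}$. Levels $0$ and $a$ each contain one site of mass $1/3$, and we call these sites $u_0$ and $u_a$ the *anchors*. Each other level has mass $1/(3(k-1))$, spread evenly over $n_0=\lfloor(q-2)/(2k-2)\rfloor$ *hidden* sites. The novel words are $(u_0,\pm1)$. Since $(k-1)n_0\ge q/2-k\ge q/4$,

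$$\sum_{u\text{ hidden}}\mu_u^2=\frac1{9(k-1)n_0}\le\frac1{2q}.\tag{2}$$

Let $\nu_\ell$ be the mass of level $\ell$, and let $D=\operatorname{diag}(\nu)$. Put $h=1/(2k)$ and $\kappa=4k\theta/3$. For $t\in[0,1]$ define symmetric matrices $L_t$ and $A$ by

$$g^\top L_tg=h(g_0-g_1)^2+\sum_{\ell=2}^k(g_{\ell-1}-g_\ell)^2+tg_k^2,\qquad A=\kappa D^{-1}L_tD^{-1}.$$

The entries of $A$ are at most $18k^2\kappa\le1/2$ in absolute value. Given a sign $s_u$ for each site, with $s_{u_a}=1$, let

$$P\big((u,\sigma),(u',\sigma')\big)=\tfrac14\mu_u\mu_{u'}\big(1+A_{\ell(u)\ell(u')}s_us_{u'}\sigma\sigma'\big).$$

Identify $g\in\mathbb R^{k+1}$ with the function $(u,\sigma)\mapsto g_{\ell(u)}s_u\sigma$, whose squared norm is $\sum_\ell\nu_\ell g_\ell^2$. On these functions $T_0$ acts as $\kappa D^{-1}L_t$, and on their orthogonal complement it vanishes.

**Lemma 8.** *(Chain Spectrum) There is a $t_*\in(0,1]$ such that the following holds for $t\in\{0,t_*\}$. Put $w=1$ if $t=0$. If $t=t_*$, take $a=1$ and $w=1/2$. Let $\beta(u_a,\sigma)=\sigma$, let $\beta(u_0,\sigma)=-ws_{u_0}\sigma$, and let $\beta=0$ elsewhere. Then Assumptions 2 and 3 hold with $k'=k$ and $\lambda=1/3$.*

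*Proof.* On the hyperplane $g_1=0$, Cauchy–Schwarz gives

$$\sum_\ell\nu_\ell g_\ell^2\le\tfrac13g_0^2+\tfrac23(k-1)\sum_{\ell\ge2}(g_{\ell-1}-g_\ell)^2\le\frac{g^\top L_tg}{3h}.$$

By the min-max principle, $k$ eigenvalues of $\kappa D^{-1}L_t$ are at least $3h\kappa=2\theta$. We exhibit the remaining eigenvector $v$. For $t=0$ it is $v=(1,\dots,1)$, with eigenvalue $0$.

For the other case, put $y=3h/2$, $v_0=1$, $v_1=1/2$, and

$$v_{\ell+1}=v_\ell-y\sum_{i\le\ell}\nu_iv_i\quad(1\le\ell<k),\qquad t_*=\frac y{v_k}\sum_{i\le k}\nu_iv_i .$$

While $0<v_1,\dots,v_\ell\le1/2$, the decrement lies in $(0,2y/3]=(0,h]$. By induction $h\le v_\ell\le1/2$ for $1\le\ell\le k$, and so $0<t_*\le1$. Row by row, these definitions say that $L_{t_*}v=yDv$. The eigenvalue is thus $\kappa y=\theta$.

In both cases $H=\{g:\sum_\ell\nu_\ell v_\ell g_\ell=0\}$, which contains $\beta$ because $w=v_a$. For $g\in H$, Cauchy–Schwarz gives $(g_0/3)^2\le\frac23\sum_{\ell\ge1}\nu_\ell g_\ell^2$. Hence $\|g1_F\|^2\le2\|g1_S\|^2$. □

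### 4.2 Adaptation with Known Frequencies

*Proof of Theorem 7(i).* Give the hidden sites independent uniform signs. The two priors are as follows.

- In regime A, take $a=k$ and $t=0$, and compare $s_{u_0}=1$ with $s_{u_0}=-1$. The priors share $b$, $\pi$ and the spectrum. The predictors are at squared distance $4/3$.
- In regime B, take $a=1$ and $s_{u_0}=1$, and compare $t=0$ with $t=t_*$. The priors share $b$ and $\pi$. The predictors are at squared distance $1/12$.

Regard each document $e=((u_e,\sigma_e),(u'_e,\sigma'_e))$ as an edge between $u_e$ and $u'_e$. These endpoints are independent draws from $\mu$ under both priors. Condition on them, expand the likelihood, and average over the hidden signs. The conditional probability of the observed $\sigma$'s is

$$4^{-m}\sum_I s_{u_0}^{\deg_I(u_0)}\prod_{e\in I}A_{\ell(u_e)\ell(u'_e)}\sigma_e\sigma'_e,\tag{3}$$

where $I$ ranges over the edge sets with even degree at every hidden site. This is the high-temperature expansion of an Ising model; block models with revealed signs are studied in [8]. In a nonzero term, every edge joins equal or adjacent levels.

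Call a path a *bridge* if its edges are distinct, its interior sites are distinct and hidden, and its ends are anchors, possibly equal.

In regime A, a term of (3) differs between the priors only if $\deg_I(u_0)$ is odd. The component of $u_0$ in $I$ then has a second odd vertex, which must be $u_k$. So $I$ contains a bridge with at least $k=r$ edges.

In regime B, a term differs only if $I$ has an edge inside level $k$. Merge the two anchors. All degrees are then even, so this edge lies on a cycle, where loops and double edges count as cycles. Either the cycle has only hidden sites, or it comes from a bridge. Such a bridge goes from level at most $1$ to level $k$, uses the edge, and returns. It therefore has at least $2k-1=r$ edges.

The conditional laws thus agree unless the sample contains a hidden cycle or a bridge with at least $r$ edges. A given document joins $u$ to $u'$ with probability at most $2\mu_u\mu_{u'}$. By (2), the expected numbers of hidden cycles and of bridges with $j$ edges are at most $(m/q)^j$ and $2m(m/q)^{j-1}$. For $m\le\frac18q^{1-1/r}$, the total variation distance is therefore at most

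$$\sum_{j\ge1}(m/q)^j+2m\sum_{j\ge r}(m/q)^{j-1}\le\frac17+\frac{16}7\,8^{-r}<\frac13 .\qquad\square$$

### 4.3 Adaptation with Unknown Frequencies

When $\pi$ is unknown, a chain of two links is already hard. The correct weight depends on a sum over intermediate words, weighted by frequency. A word is informative only if it occurs at least twice, so the sample reveals sums weighted by higher powers of frequency. We make those sums vanish by Chebyshev moment matching, following the lower bounds for support size [13, 14].

*Proof of Theorem 7(ii).* **Frequencies.** Let $d=\lceil\log_2(10q)\rceil$, $y_{\max}=d/(4e)$ and $y_{\min}=y_{\max}/(16d^2)$. Let $\Psi$ be the Chebyshev polynomial of degree $d$ on $[y_{\min},y_{\max}]$, with $\Psi(y_i)=(-1)^i$ at its extremal points $y_0<\dots<y_d$.

Put $\zeta_i=\prod_{l\ne i}y_l/(y_l-y_i)$. It has sign $(-1)^i$, and $\sum_i\zeta_iR(y_i)=R(0)$ for every polynomial $R$ of degree at most $d$. In particular $\sum_i\zeta_i=1$ and

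$$\sum_i|\zeta_i|=\Psi(0)=\cosh\big(2d\operatorname{artanh}\tfrac1{4d}\big)\le\cosh\tfrac8{15}<1.15 .$$

Let $(x,c)$ equal $(y_i,(-1)^i)$ with probability proportional to $|\zeta_i|/y_i$. Then

$$\mathbb E[cx]\ge0.86\,\mathbb Ex,\qquad\mathbb E[cx^j]=0\quad(2\le j\le d+1).\tag{4}$$

Also $\Pr[c=-1]\le0.075$, because $\zeta_0\ge1$ and the negative $\zeta_i$ have total size at most $0.075$.

Take $n_1=\lfloor q/2\rfloor-1$ hidden sites, with independent copies $(x_u,c_u)$ and independent uniform signs $s_u$. Let $\bar c=\sum_uc_ux_u/\sum_ux_u$. Let $G$ be the event that $\bar c\ge3/5$ and at least half of the $c_u$ equal $1$. The variable $(c-3/5)x$ has mean at least $0.26\,\mathbb Ex$ and second moment at most $3y_{\max}\mathbb Ex$. Since $\mathbb Ex\ge y_{\min}$, Chebyshev's inequality gives $\Pr[G^c]=O(d^2/n_1)=o(1)$.

**Instances.** Add two anchors $u_0,u_1$ of mass $1/4$ each, with $u_0$ novel. Give hidden site $u$ mass $x_u/(2\sum_{u'}x_{u'})$. Let $f_a(u_a,\sigma)=\sigma$, and let $f_a=0$ elsewhere. The prior is indexed by $\omega=\pm1$. On hidden sites let $g_0(u,\sigma)=s_u\sigma$ and $g_1(u,\sigma)=\omega c_us_u\sigma$, and let both vanish on the anchors. With $\kappa=2\sqrt5\,\theta\le1/2$, set

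$$P(j,j')=\pi_j\pi_{j'}\Big(1+\kappa\sum_{a=0,1}\big[f_a(j)g_a(j')+g_a(j)f_a(j')\big]\Big),\qquad\beta=f_1+\omega f_0 .$$

For $\tau=\pm1$,

$$T_0(f_0+\tau f_1)=\tfrac\kappa4(g_0+\tau g_1),\qquad T_0(g_0+\tau g_1)=\tfrac\kappa2(1+\tau\omega\bar c)(f_0+\tau f_1).$$

So the nonzero eigenvalues are among $\pm\kappa\sqrt{(1\pm\bar c)/8}$. On $G$, two have size at least $2\theta$, the others have size at most $\theta$, and

$$H=\operatorname{span}\{f_0+\omega f_1,\ g_0+\omega g_1\}.$$

Thus $\beta\in H$, and Assumption 3 holds with $\lambda=1/2$. Both priors have $b=f_1$, and their predictors are at squared distance $1$.

**Simulation.** A *token* at a hidden site $u$ consists of a uniform $a\in\{0,1\}$ and a sign $\xi$ with mean $\kappa g_a(u,1)$. Suppose that we observe $N_u\sim\mathrm{Poisson}(x_u)$ independent tokens at each hidden site. In random order, and given their total number, these are independent tokens at sites drawn in proportion to $x_u$.

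Two such tokens suffice to simulate a document. Declare each position an anchor or hidden by a fair coin.

- Two anchors need no token.
- Two hidden words use the sites of two tokens, with fresh uniform $\sigma,\sigma'$.
- A mixed pair uses $u_a$ and $u$ from one token, with $\sigma$ uniform and $\sigma\sigma'=\xi$.

If $m\le n_1y_{\min}/4$, there are at least $2m$ tokens with probability $1-o(1)$. A successful learner would then recover $\omega$ from the tokens with probability at least $2/3-o(1)$.

**Indistinguishability.** Under the unconditioned priors, the sites are independent. At one site, let $\mathcal K^N_\pm$ be the law of $N$ tokens given $\omega c=\pm1$, averaged over $s_u$. Then $\mathcal K_+^N=\mathcal K_-^N$ for $N\le1$. The two laws at this site differ by

$$\sum_{N\ge2}\mathbb E\big[ce^{-x}x^N/N!\big]\,(\mathcal K_+^N-\mathcal K_-^N).$$

Expanding $e^{-x}$ and using (4), their total variation distance is at most

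$$\sum_{N\ge2}\sum_{i\ge0}\frac{|\mathbb E[cx^{N+i}]|}{N!\,i!}\le\sum_{j\ge d+2}\frac{(2y_{\max})^j}{j!}\le\sum_{j\ge d+2}2^{-j}=2^{-d-1}.$$

Over all sites the distance is at most $n_12^{-d-1}\le1/40$, a contradiction for large $q$. Hence $m_C>n_1y_{\min}/4=n_1/(256ed)$. □

### 4.4 Validity of Assumptions

The hard instances are easy once $\Pi_t$ is known. Let labels have unit-variance noise, and draw the two source words independently from a law $\pi^s$. For the chain, take $\pi^s=\pi(\cdot|S)$. In Section 4.3, put half the mass on the twins of $u_1$ and spread the rest uniformly over the hidden words. Neither choice reveals anything hidden.

In both cases $\mathbb E_{\pi^s}f^2\ge\frac12\|f\|^2$ on $H$. For the chain this follows from Lemma 8. In Section 4.3 it holds on $G$: for $f=\alpha(f_0+\omega f_1)+\alpha'(g_0+\omega g_1)$, we have $\mathbb E_{\pi^s}f^2\ge\alpha^2/2+\alpha'^2$ and $\|f\|^2\le\alpha^2/2+2\alpha'^2$.

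So $f(J)+f(J')$ has second moment at least $\|f\|^2$ on the source and at most $4\|f\|^2$ on the target. For a design with these second moments, all eigenvalues in [3, Theorem 5] are at least $1/4$, and its regret bound is at most $4k/n$.

The views of the chain are also independent given a hidden topic, which is the usual justification for CCA [1]. Writing $L_t$ as a sum of squares and attaching a random sign to each gives a centered vector $z$ with $\mathbb Ezz^\top=L_t$ and $|z_\ell|\le2$. Given $z$, draw each word from

$$\pi(u,\sigma)\big(1+\sqrt\kappa\,z_{\ell(u)}s_u\sigma/\nu_{\ell(u)}\big).$$

This is a distribution because $6k\sqrt\kappa\le1$. In regime A, moreover, $T_0$ has rank exactly $k$, so CCA discards nothing.

The parameter $\theta$ in Theorem 7(i) must shrink as $k$ grows. For fixed $\theta,\lambda,\epsilon$, take a polynomial $R$ close to $1$ on $[-\theta,\theta]$ and close to $0$ on $2\theta\le|x|\le1$. Then $\langle f,R(T_0)f\rangle$ approximates $\|(I-\Pi)f\|^2$. By (1) and Lemma 5, minimizing $\hat M(R,f)$ achieves the exponent $1-1/\deg R$ in regime B for every $k$.

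### 4.5 Alternative Adaptation Algorithms

An algorithm that first needs an accurate estimate of $H$ cannot attain Theorem 6. Consider the chain of regime A with $m=o(q)$. The image under $T_0$ of the vector $(1,0,\dots,0)$ lies in $H$. Normalize it to a unit vector $f$. At least half of its squared norm is spread evenly over level $1$, where all but an $o(1)$ fraction of the sites are unobserved.

Given the data, the signs at those sites are independent and uniform. Averaging over them shows that every data-dependent orthogonal projection $\hat\Pi$ of rank $k$ has

$$\mathbb E\|(I-\hat\Pi)f\|^2\ge\tfrac12-o(1)-k/n_0 .$$

## 5 Conclusion

The vocabulary-free guarantee for coupled subspaces does not survive when unlabeled text must replace the projection, even with two novel words and unlimited source labels. For exchangeable word pairs under Assumptions 1–3, with the other parameters fixed as in Theorem 7, we have determined the order of the cost in $q$ under three kinds of side information. In each case the novel weights can be learned before the subspace can. We have not determined the best dependence on $p$ or $\epsilon$, nor the rates for longer documents.

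## References

[1] R. Ando and T. Zhang. Two-view feature generation model for semi-supervised learning. In *ICML*, 2007.

[2] S. Ben-David and R. Urner. On the hardness of domain adaptation and the utility of unlabeled target samples. In *ALT*, 2012.

[3] J. Blitzer, D. Foster, and S. Kakade. Domain adaptation with coupled subspaces. In *AISTATS*, 2011. Theorem numbers follow the anonymous manuscript.

[4] G. Golub and G. Meurant. *Matrices, Moments and Quadrature with Applications*. Princeton, 2010.

[5] J. HaoChen, C. Wei, A. Kumar, and T. Ma. Beyond separability: Analyzing the linear transferability of contrastive representations to related subpopulations. In *NeurIPS*, 2022.

[6] Q. Huang, S. Kakade, W. Kong, and G. Valiant. Recovering structured probability matrices. In *ITCS*, 2018.

[7] S. Kakade and D. Foster. Multi-view regression via canonical correlation analysis. In *COLT*, 2007.

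[8] V. Kanade, E. Mossel, and T. Schramm. Global and local information in clustering labeled block models. *IEEE Transactions on Information Theory*, 2016.

[9] W. Kong and G. Valiant. Spectrum estimation from samples. *Annals of Statistics*, 2017.

[10] W. Kong and G. Valiant. Estimating learnability in the sublinear data regime. In *NeurIPS*, 2018.

[11] O.-R. Kwon and D. Ham. Black-box knowledge transfer across distinct feature sets. arXiv:2608.12403, 2026.

[12] A. Orlitsky, A. Suresh, and Y. Wu. Optimal prediction of the number of unseen species. *PNAS*, 2016.

[13] G. Valiant and P. Valiant. Estimating the unseen: An $n/\log(n)$-sample estimator for entropy and support size, shown optimal via new CLTs. In *STOC*, 2011.

[14] Y. Wu and P. Yang. Chebyshev polynomials, moment matching, and optimal estimation of the unseen. *Annals of Statistics*, 2019.

[15] X. Zhu, Z. Ghahramani, and J. Lafferty. Semi-supervised learning using Gaussian fields and harmonic functions. In *ICML*, 2003.

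## A Appendix

We first prove Lemma 5.

*Proof.* Fix $f,g$ bounded by $1$, and write $\bar U_j=\mathbb EU_j$.

**Bias.** For the stationary chain $J_0,J_1,\dots$ with operator $T$, independence gives

$$\mathbb E\hat Q_i(f,g)=\mathbb E\big[g(J_0)\bar U_{J_1}\cdots\bar U_{J_{i-1}}f(J_i)\big].$$

This is within $(i-1)\Delta$ of $\langle f,T^ig\rangle$.

**Variance.** For a random function $z$, put

$$\mathcal V(z)=\sup_{|\phi|\le1}\operatorname{Var}\langle\phi,z\rangle,\qquad\mathcal M(z)=\mathbb E\|z\|^2,$$

where $\phi$ is deterministic. Let $y=\hat Pz$ for a fresh batch. Given $z$, the quantity $\phi^\top y$ averages $m_0$ copies of $\phi(J)z(J')$, and has mean $\langle T\phi,z\rangle$. Since $|T\phi|\le1$,

$$\operatorname{Var}(\phi^\top y)\le\mathcal V(z)+\mathcal M(z)/m_0.\tag{5}$$

Given $z$, the coordinate $y_j$ has mean $\pi_jTz(j)$ and variance at most $\pi_jT(z^2)(j)/m_0$. By Jensen's inequality,

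$$\mathbb Ey_j^2\le(\pi_j^2+\pi_j/m_0)\,\mathbb E\,T(z^2)(j).\tag{6}$$

Now let $z'=Wy$ for a fresh $W$. By (6) and stationarity, $\mathcal M(z')\le K\mathcal M(z)$. Given $y$, the sum $\langle\phi,z'\rangle=\sum_j\phi_jU_jy_j$ has mean $\sum_j\phi_j\bar U_jy_j$ and variance at most $\sum_jy_j^2\operatorname{Var}U_j$. Applying (5) to the first and (6) to the second gives

$$\mathcal V(z')\le\mathcal V(z)+(1+K)\mathcal M(z)/m_0 .$$

Start from $z=g$, for which $\mathcal V=0$ and $\mathcal M\le1$. Apply this step $i-1$ times, and finish with (5). For $i\le r$ we obtain

$$\operatorname{Var}\hat Q_i(f,g)\le2rK^{r-1}/m_0=:\gamma^2 .$$

**Uniformity.** Let $\phi_0=\hat b$, and let $\phi_1,\dots,\phi_{|F|}$ be the indicators of the novel words. Put $Z_{ab}=\hat Q_i(\phi_a,\phi_b)-\mathbb E\hat Q_i(\phi_a,\phi_b)$. Every signed sum of the $\phi_a$ is bounded by $1$. Averaging the variance bound over two independent random signed sums gives $\mathbb E\|Z\|_{\mathrm F}^2\le\gamma^2$.

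The coefficient vector of any $f\in\mathcal F$ has squared length at most $p+1$. Hence

$$\mathbb E\sup_{f\in\mathcal F}|\hat Q_i(f,f)-\mathbb E\hat Q_i(f,f)|\le(p+1)\gamma .$$

Splitting in the same way, $\hat\mu(f)$ and $\hat\mu(f^2)$ each have expected uniform error at most $(p+1)/\sqrt{m_0}$. Finally, $M_i(f)=\langle f,T^if\rangle-\langle1,f\rangle^2$ for $i\ge1$. The total expected error is therefore at most

$$r^2\Delta+r(p+1)\gamma+3(p+1)/\sqrt{m_0},$$

which implies the claim. □

We now prove Theorem 6.

*Proof.* Put $\eta=\epsilon\lambda(\theta/2)^r/9$. If the bound in Lemma 5 is at most $\eta/4$, then Markov's inequality and Lemma 4 give success with probability at least $3/4$.

**Regimes A and B.** Let $\Delta=\eta/(8r^2)$. Take $W_j=1/\pi_j$ if $\pi_j\ge\Delta/|V|$, and $W_j=0$ otherwise. Lemma 5 applies with $K=1+|V|/(\Delta m_0)$. Its bound is at most $\eta/4$ once

$$m_0\ge C'\big(p^2+p^{2/r}|V|^{1-1/r}\big),$$

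where $C'$ depends only on $r$ and $\eta$. Since $p^{2/r}|V|^{1-1/r}\le p^2+p^{2/r}q^{1-1/r}$, both claims follow.

**Regime C.** We use a smoothed alternating series, in the manner of [12]. Let $\Lambda=(\log q)/(16r)$, and define $\alpha_i$ by

$$\Phi(x)=\frac{\sin^2\sqrt{\Lambda x}}{\Lambda x}=\sum_{i\ge0}\alpha_i\frac{x^i}{i!},\qquad\alpha_i=\frac{2(-4\Lambda)^i\,i!}{(2i+2)!}.$$

Then $\alpha_0=1$. Since $(2i+1)!\ge4^i(i!)^2$, we have $|\alpha_i|\le\Lambda^i/i!\le2^{-i}e^{2\Lambda}$.

For each copy of $W$, draw a fresh batch of $\mathrm{Poisson}(m_0)$ documents, and let $N_j$ count those with first word $j$. The $N_j$ are independent Poisson variables with means $x_j$. Set

$$W_j=m_0\,\frac{1-\alpha_{N_j+1}}{N_j+1}.$$

Summing the Poisson series gives $\mathbb EU_j=1-e^{-x_j}\Phi(x_j)\in[0,1]$. Since $\Phi(x)\le1/(\Lambda x)$, we may take $\Delta=|V|/(\Lambda m_0)$.

To find $K$, drop the index $j$ and write $U=U'-U''$, where $U'=x/(N+1)$. We use

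$$\frac1{(N+1)^2}\le\frac1{(N+1)(N+2)}+\frac3{(N+1)(N+2)(N+3)}$$

and $\mathbb E[1/((N+1)\cdots(N+l))]\le x^{-l}$. Together with $U'\le x$, these give $\mathbb EU'^2\le\min(x^2,1+3/x)$. Since $\mathbb EU'=1-e^{-x}$, also $\operatorname{Var}U'\le\min(x^2,3/x+2e^{-x})$. For the other part,

$$\mathbb EU''^2\le e^{4\Lambda}x^2\,\mathbb E4^{-N}=e^{4\Lambda}x^2e^{-3x/4}.$$

So Lemma 5 applies with $K=C_0e^{4\Lambda}=C_0q^{1/(4r)}$, for an absolute constant $C_0\ge1$.

For $p\le q^{1/3}$, its bound is at most

$$\frac{32r^3q}{m_0\log q}+10r^2\sqrt{\frac{C_0^r\,q^{11/12}}{m_0}}.$$

This is at most $\eta/4$ for $m_0=\lceil C'q/\log q\rceil$ with $C'$ large in terms of $r$ and $\eta$. By Chebyshev's inequality, the Poisson batches use more than $2rm_0$ documents with probability at most $1/m_0\le1/12$, and in that case we stop. Thus $3rm_0$ documents give success with probability at least $2/3$. □
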